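\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A spectral stability criterion and Cauchy limits for\\ superquadratic Hawkes processes with centered marks}
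\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study non linear compound Hawkes processes whose marks are centered and whose rate function grows at least like $|x|^p$ in both directions, for some $p>2$. The marks have $2+\delta$ moments, the logarithm of the rate function is Lipschitz, and the kernel is regular, non-zero at the origin and $O(t^{-\gamma})$ for some $\gamma>2$. We show that stability depends on the zeros of the Laplace transform of the kernel, and not on the size of the kernel. If there is no zero in the closed right half-plane, there is a unique stationary version, but the central limit theorem fails: the number of points and the compensated compound process, divided by $T^2$ and by $T$, converge in finite-dimensional distributions to a $1/2$-stable subordinator and to a Cauchy process with drift. If there is a zero in the open right half-plane, there is no stationary version, and with positive probability the number of points grows exponentially, with exponent twice the largest real part of a zero. We also exhibit a purely quadratic Hawkes process with no stationary version, which disproves a conjecture of Aubrun, Benzaquen and Bouchaud.
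\end{abstract}

\section{Introduction}

In a Hawkes process \cite{Hawkes}, each point modifies the rate at which later points arrive. We consider the non linear compound marked model of Massat \cite{Massat}:
\begin{equation}\label{eq:model}
L_t=\sum_{i=1}^{H_t}g(X_i),\qquad \lambda_t=h\Big(\mu+\sum_{T_i<t}b(X_i)\,\phi(t-T_i)\Big),\qquad t\ge0 .
\end{equation}
Here $H$ is a counting process with jump times $T_i$ and intensity $\lambda$, and the marks $X_i$ are independent with law $\vartheta$. The associated compensated process is
\[
F_t=L_t-m_{g,1}\int_0^t\lambda_s\,ds,\qquad m_{g,1}=\int g\,d\vartheta .
\]
Since $b$ may take both signs, a point may either excite or inhibit. This paper concerns the balanced case $\int b\,d\vartheta=0$, with rate functions $h$ that are far from Lipschitz, such as $1+x^4$ or $\cosh x$. We ask when the process is stable, and what the fluctuations of $F$ are when it is.

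\subsection{Stability and limit theorems for Hawkes processes}

Br\'emaud and Massouli\'e \cite{BM} proved stability for Lipschitz $h$ under a contraction condition, which for \eqref{eq:model} reads
\begin{equation}\label{eq:contraction}
\mathrm{Lip}(h)\,\|\phi\|_{L^1}\int|b|\,d\vartheta<1 .
\end{equation}
Functional central limit theorems are due to Bacry, Delattre, Hoffmann and Muzy \cite{BDHM} in the linear case and to Zhu \cite{Zhu} in the non linear case. Under \eqref{eq:contraction} and moment conditions, Massat \cite{Massat} established the convergence of $(F_{tT}/\sqrt T)_{t\in[0,1]}$ to a Brownian motion, without monotonicity assumptions. Cheng and Wang \cite{CW} recently treated multivariate processes with merely integrable kernels, again under a contraction condition. Non-Gaussian limits are known for linear processes at or near criticality, with or without heavy-tailed marks \cite{JR,HX,Tal}.

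Condition \eqref{eq:contraction} counts inhibition as if it were excitation. Ways of exploiting the sign are developed in \cite{CCC,RL}. For multivariate signed models with rate $x^+$, stationarity can even be undecidable \cite{BK}. For the exponential rate without marks, non-explosion and stability are studied in \cite{BJKN}.

Centered marks and superlinear rates appear together in the quadratic Hawkes model of Blanc, Donier and Bouchaud \cite{BDB}, who identified the condition for a finite mean intensity; see \cite{Asym} for an asymmetric variant. By formal asymptotic methods, Kanazawa and Sornette \cite{KS1,KS2} found that centered marks can lead to a steady state with a heavy-tailed intensity, even when $h$ grows very fast. Aubrun, Benzaquen and Bouchaud \cite{ABB} argued that a quadratic Hawkes process is always stationary when its linear part is subcritical, however strong its quadratic part, and they asked for a proof for general kernels. These works suggest that balanced marks are enough for stability.

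\subsection{Our contribution}

We show that balance is not enough, and we identify what else is needed. Let $\hat\phi$ be the Laplace transform of the kernel. Suppose that the regularity and moment conditions of Assumption \ref{ass} hold, and that $h$ grows at least like $|x|^p$ in both directions, with $p>2$.
\begin{itemize}
\item If $\hat\phi$ has no zero in $\{\re z\ge0\}$, the process is stable (Theorem \ref{thm:dichotomy}). The finite-dimensional distributions of $H_{tT}/T^2$ and $F_{tT}/T$ converge to those of a $1/2$-stable subordinator and of a Cauchy process with drift (Theorem \ref{thm:cauchy}). The indices depend neither on $h$ nor on $\phi$, and the marks may be bounded.
\item If $\hat\phi$ has a zero in $\{\re z>0\}$, there is no stationary version. With positive probability $t^{-1}\log H_t\to2\rho$, where $\rho$ is the largest real part of a zero. If moreover no zero is purely imaginary or equal to $0$, exponential growth is almost sure (Theorem \ref{thm:dichotomy}).
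\end{itemize}
Unlike \eqref{eq:contraction}, this criterion is unchanged when $\phi$ is multiplied by a non-zero constant. To our knowledge, both the criterion and the limit theorem are new. We leave open the case where the rightmost zero lies on the imaginary axis.

Theorem \ref{thm:other} treats other rates, still under Assumption \ref{ass}. Below quadratic growth every kernel is stable and the limit is Brownian, so the exponent $2$ is sharp. For log-convex kernels the Cauchy limit also holds for $h(x)=e^x$. For purely quadratic rates, the conjecture of \cite{ABB} is true for log-convex kernels and false in general.

The mechanism is as follows. The argument of $h$ is a centered random walk, run at speed $h$, plus a drift that depends linearly on the past. When $h$ is superquadratic, large excursions of the walk take almost no time. The argument of $h$ therefore stays small compared with the drift. This is a discrete form of the strict local martingale phenomenon for diffusions \cite{DS,Kotani}. Now the argument of $h$ is the output of the filter $\phi$ applied to the walk. If the output is held small, the input is governed by the inverse filter $1/\hat\phi$, whose poles are the zeros of $\hat\phi$. The same minimum phase condition governs high-gain feedback in control theory \cite{Ilchmann}, and here the gain comes from the noise; compare with stabilization by noise \cite{ACW}. In the stable case, a Tanaka formula shows that physical time is a local time of the walk. The limit then follows from the classical representation of the Cauchy process \cite{Spitzer}.

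Section \ref{sec:prelim} describes the model. The main results are stated and proved in Section \ref{sec:main}, using the lemmata collected in Section \ref{sec:lemmata}.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{General notations}

Functions and measures on $\RR_+=[0,\infty)$ are extended by $0$ to $\RR$. We write $*$ for convolution and $\hat f(z)=\int_0^\infty e^{-zt}f(t)\,dt$. The oscillation and the total variation of $f$ on an interval $I$ are $\osc_If$ and $\TV_If$, and $f^*_t=\sup_{s\le t}|f_s|$. We set $\sgn(0)=1$, $m_{g,2}=\int g^2d\vartheta$ and $m_{b,2}=\int b^2d\vartheta$. The letters $c$ and $C$ denote positive constants that may change from line to line.

The following assumption is in force throughout the paper.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item The function $g:\RR\to\RR$ satisfies $m_{g,2}<\infty$.
\item We have $\int b\,d\vartheta=0$, $m_{b,2}>0$ and $\int|b|^{2+\delta}d\vartheta<\infty$ for some $\delta\in(0,1]$.
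\item The function $h:\RR\to(0,\infty)$ is such that $\log h$ is Lipschitz.
\item The kernel $\phi:\RR_+\to\RR$ is absolutely continuous, $\phi(0)\neq0$, $\phi'$ has bounded variation, and for some $\gamma>2$,
\[
|\phi(t)|+(1+t)|\phi'(t)|\le C(1+t)^{-\gamma},\qquad t\ge0 .
\]
\end{enumerate}
\end{assumption}

Replacing $h$ by $h(\mu+\cdot)$ and $(\phi,b)$ by $(\phi/\phi(0),\phi(0)b)$, we assume from now on that $\mu=0$ and $\phi(0)=1$. Then $z\hat\phi(z)=1+\widehat{\phi'}(z)\to1$ as $|z|\to\infty$ in $\{\re z\ge0\}$. Hence the zeros of $\hat\phi$ in this half-plane form a compact set. When this set is not empty, we put
\[
\rho=\max\{\re z:\ \re z\ge0,\ \hat\phi(z)=0\}.
\]

\subsection{Poisson imbedding and the forward curve}

Fix $a\in(1,\gamma-1)$. Let $\Xcal$ be the separable Banach space of continuous functions $\eta:\RR_+\to\RR$ with $(1+v)^a\eta(v)\to0$ at infinity, normed by $\sup_v(1+v)^a|\eta(v)|$. An element of $\Xcal$ represents the influence of the points before time $0$. The empty history \eqref{eq:model} is $\eta=0$.

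Let $N$ be a Poisson measure on $\RR_+\times\RR_+\times\RR$ with intensity $dt\,d\theta\,\vartheta(dx)$. Given $\eta\in\Xcal$, the marked points $(T_i,X_i)$ come from the atoms $(t,\theta,x)$ of $N$ such that $\theta\le\lambda_t$, where
\[
\lambda_t=h(\xi_{t-}),\qquad \xi_t=\eta(t)+Z_t,\qquad Z_t=\sum_{i\le H_t}b_i\,\phi(t-T_i),\qquad b_i=b(X_i).
\]
Between two points the intensity is bounded above and below by positive constants. The $T_i$ are therefore constructed one after the other, and they are all finite. Lemma \ref{lem:lyap} shows that $T_i\to\infty$.

We write $\PP_\eta$ for the probability when the initial condition is $\eta$, and $\bP_\eta$ for the resulting law of the marked point process. The filtration $(\Fcal_t)$ is generated by the initial condition and $N$, and $\EE_s=\EE[\,\cdot\,|\Fcal_s]$.

Let $\Lambda_t=\int_0^t\lambda_sds$ and $E_i=\Lambda_{T_i}-\Lambda_{T_{i-1}}$, with $T_0=0$. By the time change theorem, the $E_i$ are standard exponential variables, and all the $E_i$ and $X_i$ are independent. Moreover, $T_i$ is a function of $\eta$, $E_i$ and $(E_j,X_j)_{j<i}$. We also set
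\[
S_t=\sum_{i\le H_t}b_i,\qquad u_t=\sum_{i\le H_t}b_i\,\phi'(t-T_i),\qquad \eta_t(v)=\eta(t+v)+\sum_{i\le H_t}b_i\,\phi(t+v-T_i).
\]
The \emph{forward curve} $(\eta_t)_{t\ge0}$ is a right-continuous strong Markov process in $\Xcal$, and $\xi_t=\eta_t(0)$. Integration by parts gives
\begin{equation}\label{eq:basic}
Z_t=S_t+\int_0^tu_s\,ds=S_t+(\phi'*S)_t,\qquad |u_t|\le CS_t^*,\qquad \|\eta_t\|_\infty\le\|\eta\|_\infty+CS^*_t .
\end{equation}
The laws of the iterated logarithm of Hartman--Wintner and of Chung (see \cite{JP}) give $\max_{k\le n}|b_1+\dots+b_k|=n^{1/2+o(1)}$ almost surely. Since $H_t\to\infty$, it follows that
\begin{equation}\label{eq:lil}
\log H_t=(2+o(1))\log S_t^*\qquad\text{almost surely as }t\to\infty .
\end{equation}

\begin{definition}\label{def:stable}
A \emph{stationary version} is an invariant law $\pi$ of $(\eta_t)$ on $\Xcal$. We then write $\PP_\pi$ and $\bP_\pi$ for the corresponding mixtures. The process is \emph{stable} if it has exactly one stationary version and if, for every $\eta\in\Xcal$, the law under $\PP_\eta$ of the marked points after time $t$, shifted by $t$, converges to $\bP_\pi$ in total variation.
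\end{definition}

In other words, a stationary version is a stationary solution of \eqref{eq:model} on the whole line whose past contributes an element of $\Xcal$. No moment condition is imposed. If $\phi$ has compact support, this covers all stationary solutions.

\section{Main results}\label{sec:main}

We say that $h$ is \emph{superquadratic} if $\liminf_{|x|\to\infty}h(x)/|x|^p>0$ for some $p>2$. We say that it is \emph{superquadratic at $+\infty$} if this holds as $x\to+\infty$.

\begin{theorem}\label{thm:dichotomy}
Suppose that Assumption \ref{ass} holds and that $h$ is superquadratic. Then the process does not explode, and the following holds.
\begin{enumerate}
\item[(i)] If $\hat\phi$ has no zero in $\{\re z\ge0\}$, the process is stable.
\item[(ii)] If $\hat\phi$ has a zero in $\{\re z>0\}$, there is no stationary version. For every $\eta\in\Xcal$, we have $\|\eta_t\|_\infty\to\infty$ and $\limsup t^{-1}\log H_t\le2\rho$ almost surely, and
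\[
\PP_\eta\Big(\lim_{t\to\infty}\frac{\log H_t}{t}=2\rho\Big)>0 .
\]
If in addition $\hat\phi$ has no zero on $\{\re z=0\}$, then $t^{-1}\log H_t$ converges almost surely, and the limit belongs to $\{2\re z:\ \re z>0,\ \hat\phi(z)=0\}$.
\end{enumerate}
\end{theorem}

Let $B$ and $B'$ be independent standard Brownian motions, and let $\tau_x=\inf\{t:B_t=-x\}$. Then $(\tau_x)$ is a $1/2$-stable subordinator and $(B'_{\tau_x})$ is a standard symmetric Cauchy process. Put
\[
c_g=\frac1{m_{b,2}}\int gb\,d\vartheta,\qquad s_g=\big(m_{g,2}-c_g^2\,m_{b,2}\big)^{1/2}.
\]

\begin{theorem}\label{thm:cauchy}
Suppose that Assumption \ref{ass} holds, that $h$ is superquadratic and that $\hat\phi$ has no zero in $\{\re z\ge0\}$. There are constants $\upsilon>0$ and $d\in\RR$, not depending on $g$, such that for every $\eta\in\Xcal$,
\begin{equation}\label{eq:cauchy}
\Big(\frac{H_{tT}}{T^2},\ \frac{F_{tT}}{T}\Big)_{t\ge0}\ \xrightarrow[T\to\infty]{}\ \Big(\tau_{\upsilon t},\ s_g\,B'_{\tau_{\upsilon t}}+c_g\,d\,t\Big)_{t\ge0}
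\end{equation}
under $\PP_\eta$, in the sense of finite-dimensional distributions.
\end{theorem}

\begin{remark}
\leavevmode
\begin{enumerate}
\item Every non-negative non-increasing kernel satisfying Assumption \ref{ass} falls under (i), however large it is. Indeed $\hat\phi(0)>0$, and $|\widehat{\phi'}(z)|<1$ for $\re z\ge0$, $z\ne0$.
\item Positivity of the kernel is not enough. Take $\phi(t)=\eps(1+kt^3)e^{-t}$ with $\eps,k>0$. The zeros solve $(z+1)^3=-6k$. For every $\eps$ and every superquadratic $h$, the process is stable if $k<4/3$, whereas $t^{-1}\log H_t\to(6k)^{1/3}-2$ almost surely if $k>4/3$.
\item For $g\equiv1$, the limit of $(H_{tT}-\Lambda_{tT})/T$ is $\upsilon$ times a standard Cauchy process. By \eqref{eq:cauchy} and the ergodic theorem, the stationary intensity has infinite mean. The convergence cannot hold in the $J_1$ topology, since the jumps of $H_{tT}/T^2$ vanish and $\tau$ is discontinuous.
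\end{enumerate}
\end{remark}

\begin{theorem}\label{thm:other}
Suppose that Assumption \ref{ass} holds.
\begin{enumerate}
\item[(a)] If $m_{b,2}\|\phi\|_{L^2}^2\limsup_{|x|\to\infty}h(x)/x^2<1$, the process is stable and $\sigma^2=\EE_\pi[h(\xi_0)]$ is finite. For every $\eta\in\Xcal$, the process $(F_{tT}/\sqrt T)_{t\in[0,1]}$ converges to $\sigma\sqrt{m_{g,2}}\,B$ in the Skorokhod topology.
\item[(b)] If $\phi$ is positive and log-convex, the process is stable with no further condition on $h$. If moreover $h$ is superquadratic at $+\infty$, the conclusion of Theorem \ref{thm:cauchy} holds.
\item[(c)] Let $b=\pm1$ with equal probabilities, $\phi(t)=(1-2t)e^{-t}$ and $h(x)=\nu+qx^2$ with $\nu>0$. If $q$ is large enough, there is no stationary version, and $\liminf t^{-1}\log H_t\ge1/2$ almost surely from the empty history.
\end{enumerate}
\end{theorem}

For quadratic $h$, the condition in (a) is the finite mean condition of \cite{BDB}. The process in (c) is a quadratic Hawkes process in the sense of \cite{BDB,ABB} with no linear part, so (c) contradicts the conjecture of \cite{ABB}.

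\medskip
The proofs rely on the function $w(x)=h(x)(1+|x|)^{\alpha-2}$, where $\alpha\in[1-\delta,1)$ is positive and fixed. When $h$ is superquadratic with exponent $p$, we choose $\alpha>3-p$ and put $r=p-2+\alpha>1$. Then
\begin{equation}\label{eq:w}
|x|^r\le C\,(1+w(x)).
\end{equation}
If $h$ is only superquadratic at $+\infty$, this holds for $x\ge0$. The key estimate is Lemma \ref{lem:lyap}. It bounds $\int w(Z)$ linearly in terms of $\int|u|$, so that $Z$ is much smaller than a large drift $u$.

We shall also force the process into a large state. Fix $0<b_0<b_1$ with $\vartheta(b_0\le b\le b_1)>0$, and $t_0\in(0,1/2]$ such that $\phi\ge1/2$ on $[0,2t_0]$. Let $G_n$ be the event that $(0,t_0]$ contains exactly $n$ points, all in $(0,t_0/2]$ and all with $b_i\in[b_0,b_1]$. On $G_n$,
\begin{equation}\label{eq:Gn}
0\le Z_t\le Cn\quad(0\le t\le t_0),\qquad \sum_{i\le n}b_i\,\phi(t-T_i)\ge\frac{nb_0}2\quad(t_0/2\le t\le2t_0).
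\end{equation}
On $G_n$ the intensity is bounded above and below on $[0,t_0]$. Hence $\inf\{\PP_\eta(G_n):\|\eta\|_\infty\le R\}>0$ for all $n$ and $R$.

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
Non-explosion is part of Lemma \ref{lem:lyap}. Part (i) follows from Lemma \ref{lem:linear} and Proposition \ref{prop:stable}. We prove (ii), so that $\rho>0$.

\paragraph{Step 1: The upper bound.}
Let $\beta>0$. Apply \eqref{eq:lyap} with $s=0$, stopping when $\int_0^te^{-\beta v}|u_v|dv$ reaches a given level. Apply it again, stopping also when $e^{-\beta t}|Z_t|$ exceeds a given level. By \eqref{eq:w} and \eqref{eq:basic}, we obtain that almost surely
\begin{equation}\label{eq:pathwise}
\int_0^\infty e^{-\beta t}|u_t|\,dt<\infty\quad\Longrightarrow\quad\int_0^\infty e^{-\beta t}|Z_t|^r\,dt<\infty\ \text{ and }\ S_t^*=O(e^{\beta t}).
\end{equation}
If $\beta>\rho$, Lemma \ref{lem:kernel}(a) gives $\int_0^te^{-\beta v}|u_v|dv\le C\int_0^te^{-\beta v}|Z_v|dv$ for all $t$. Since $r>1$, the part of this integral after time $s$ can be absorbed in the left-hand side of \eqref{eq:lyap} with $\tau=t$. The expectations are finite by \eqref{eq:local}. Letting $t\to\infty$, we get for $s\le1$
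\begin{equation}\label{eq:discount}
\EE_s\int_s^\infty e^{-\beta t}|Z_t|^r\,dt\le C\,(1+Z_s^*),
\end{equation}
where $C$ is uniform over $\|\eta\|_\infty\le R$. With $s=0$, this shows that the premise of \eqref{eq:pathwise} holds almost surely for every $\beta>\rho$. By \eqref{eq:lil}, $\limsup t^{-1}\log H_t\le2\rho$.

\paragraph{Step 2: Exciting the rightmost zero.}
Let $\hat\phi(z_0)=0$ with $\re z_0=\rho$. Since $\int_t^\infty e^{-z_0s}\phi(s-T_i)ds=-\int_{T_i}^te^{-z_0s}\phi(s-T_i)ds$ for $T_i\le t$, we have
\begin{equation}\label{eq:zero}
\hat\eta_t(z_0)=\int_0^\infty e^{-z_0v}\eta(t+v)\,dv-e^{z_0t}\int_0^te^{-z_0s}Z_s\,ds .
\end{equation}
Decrease $t_0$ so that $\re e^{-z_0s}\ge1/2$ on $[0,t_0]$. On $G_n$, \eqref{eq:Gn} gives $\re\int_0^{t_0}e^{-z_0s}Z_sds\ge nb_0t_0/8$. On the other hand, \eqref{eq:discount} with $\beta\in(\rho,r\rho)$ and H\"older's inequality give
\[
\EE_{t_0}\int_{t_0}^\infty e^{-\rho s}|Z_s|\,ds\le Cn^{1/r}\qquad\text{on }G_n .
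\]
Take $n$ large, depending on $R$. Given $G_n$, the integral $\int_0^\infty e^{-z_0s}Z_sds$ then converges and is non-zero with probability at least $1/2$. By \eqref{eq:zero}, the shift-invariant event
\[
\Gamma=\Big\{\liminf_{t\to\infty}e^{-\rho t}\|\eta_t\|_\infty>0\Big\}
\]
satisfies $\PP_\eta(\Gamma)\ge c_R>0$ whenever $\|\eta\|_\infty\le R$. On $\Gamma$, \eqref{eq:basic}, \eqref{eq:lil} and Step 1 give $t^{-1}\log H_t\to2\rho$.

Let $\sigma_k=\inf\{t\ge k:\|\eta_t\|_\infty\le R\}$. By the strong Markov property, $\PP(\Gamma|\Fcal_{\sigma_k})\ge c_R$ on $\{\sigma_k<\infty\}$. These conditional probabilities converge to $\1_\Gamma$. So the event that all $\sigma_k$ are finite is almost surely contained in $\Gamma$. It is also disjoint from $\Gamma$, and hence it is null. As $R$ is arbitrary,
\begin{equation}\label{eq:transient}
\|\eta_t\|_\infty\to\infty\qquad\PP_\eta\text{-almost surely, for every }\eta\in\Xcal .
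\end{equation}
In particular there is no invariant law.

\paragraph{Step 3: The possible exponents.}
Assume now that there is no zero on $\{\re z=0\}$. By Lemma \ref{lem:kernel}(b), $u=-\kappa_0*Z-\sum_jP_j*Z$. Let $\beta_u$ and $\beta_Z$ be the infima of those $\beta>0$ for which $\int e^{-\beta t}|u_t|dt$, respectively $\int e^{-\beta t}|Z_t|dt$, is finite. By \eqref{eq:pathwise} and H\"older's inequality, $\beta_Z\le\beta_u/r$ almost surely.

Let $\beta>\beta_Z$ be different from all the $\re z_j$. For the indices $j$ with $\re z_j>\beta$, write $\int_0^t=\int_0^\infty-\int_t^\infty$ in the convolution $P_j*Z$, with $P_j$ given by the same formula on all of $\RR$. Young's inequality gives
\begin{equation}\label{eq:split}
u=Q_\beta+\tilde u,\qquad Q_\beta(t)=\sum_{\re z_j>\beta}q_j(t)e^{z_jt},\qquad\int_0^\infty e^{-\beta t}|\tilde u_t|\,dt\le C_\beta\int_0^\infty e^{-\beta t}|Z_t|\,dt .
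\end{equation}
Here the $q_j$ are random polynomials, and the deterministic constant $C_\beta$ is at most some $C_0$ for $0<\beta\le\beta_0=\frac12\min_j\re z_j$.

Suppose that $Q_\beta\ne0$, and let $\rho^*$ be the largest $\re z_j$ with $q_j\ne0$. The map $f\mapsto\int_0^1|f|$ is a norm on the finite-dimensional space spanned by the translates of $Q_\beta$. Hence $t^{-1}\log\int_t^{t+1}|Q_\beta|\to\rho^*$. Since $\int_t^{t+1}|\tilde u|=O(e^{\beta t})$, the same limit holds for $u$, and $\beta_u=\rho^*$. Then \eqref{eq:basic} and \eqref{eq:pathwise} give $t^{-1}\log S_t^*\to\rho^*$, that is, $t^{-1}\log H_t\to2\rho^*$.

If $\beta_u>0$, we may take $\beta\in(\beta_Z,\beta_u)$, and \eqref{eq:split} forces $Q_\beta\neq0$. It remains to show that the event $\mathcal E=\{\beta_u=0\}$ is null.

\paragraph{Step 4: Subexponential growth is impossible.}
Put
\[
I_\beta=\beta\int_0^\infty e^{-\beta t}|Z_t|\,dt,\qquad J_\beta=\beta\int_0^\infty e^{-\beta t}|u_t|\,dt .
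\]
On $\mathcal E$ we have $\beta_Z=0$, and $Q_\beta=0$ for all $0<\beta\le\beta_0$. Thus $J_\beta\le C_0I_\beta<\infty$.

For $x\ge1$, let $\tau$ be the first time at which $\beta\int_0^te^{-\beta v}|u_v|dv$ exceeds $2C_0x$. By \eqref{eq:lyap} and \eqref{eq:w},
\[
\EE\Big[\beta\int_0^\tau e^{-\beta t}|Z_t|^r\,dt\Big]\le Cx,
\]
with $C$ independent of $\beta$. On $\mathcal E\cap\{x<I_\beta\le2x\}$ we have $\tau=\infty$, and the variable in brackets exceeds $x^r$ by Jensen's inequality. This event therefore has probability at most $Cx^{1-r}$. Summing over dyadic multiples of $x$, we get
\[
\PP\big(\mathcal E\cap\{I_\beta>x\}\big)\le Cx^{1-r},\qquad0<\beta\le\beta_0 .
\]
By Fatou's lemma, $\liminf_{k\to\infty}(I_{1/k}+J_{1/k})<\infty$ almost surely on $\mathcal E$.

Now insert $dS=dZ-u\,dt$ in the definition of $\eta_t$ and integrate by parts. This gives
\[
\|\eta_t\|_\infty\le\|\eta\|_\infty+C|Z_t|+C\int_0^t(1+t-s)^{-\gamma}\big(|Z_s|+|u_s|\big)\,ds .
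\]
Hence $\beta\int_0^\infty e^{-\beta t}\|\eta_t\|_\infty dt\le C(1+I_\beta+J_\beta)$. By \eqref{eq:transient}, the left-hand side tends to infinity almost surely as $\beta\to0$. So $\PP(\mathcal E)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cauchy}]
We use only the conclusions of Lemma \ref{lem:linear} and the fact that $h$ is superquadratic at $+\infty$. Let $\pi$ be the stationary version given by Proposition \ref{prop:stable}. Define
\[
U_t=\xi_t-\xi_0-S_t,\qquad M_t=\sum_{i\le H_t}\sgn(\xi_{T_i-})\,b_i,\qquad A_t=|\xi_t|-|\xi_0|-M_t .
\]
These are additive functionals of $(\eta_t)$. The process $U$ is continuous, and $M$ is a local martingale.

\paragraph{Step 1: Integrability in the stationary regime.}
Let
\[
\Phi(\eta)=\EE_\eta\Big[|\xi_0|+\TV_{[0,1]}U+\int_0^1w(\xi_t)\,dt\Big].
\]
Suppose that $\eta^n\to\eta$ in $\Xcal$. By Step 1 of the proof of Proposition \ref{prop:stable}, the corresponding paths of $\xi$ and $U$ converge uniformly on $[0,1]$, almost surely. By Fatou's lemma, $\Phi$ is lower semicontinuous. Under $\PP_0$ we have $\xi=Z$ and $U_t=\int_0^tu_sds$. Hence \eqref{eq:linear} and the Markov property give $\sup_{T\ge1}T^{-1}\int_0^T\EE_0[\Phi(\eta_t)]dt<\infty$. Since $\pi$ is a weak limit of the time-averaged laws of $\eta_t$, we obtain $\int\Phi\,d\pi<\infty$.

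Between two points, the variation of $A$ is at most that of $U$. The jump of $A$ at $T_i$ lies between $0$ and $2|b_i|\1_{\{|b_i|\ge|\xi_{T_i-}|\}}$. Moreover,
\[
h(x)\int|b|\1_{\{|b|\ge|x|\}}\,d\vartheta\le Ch(x)(1+|x|)^{-1-\delta}\le Cw(x).
\]
Therefore $\EE_\pi[\TV_{[0,1]}A]<\infty$. We set
\[
\ell=\EE_\pi[A_1],\qquad\upsilon=\ell/\sqrt{m_{b,2}},\qquad d=-\EE_\pi[U_1].
\]

\paragraph{Step 2: The constant $\ell$ is positive.}
We work under $\PP_\pi$. On $[0,1]$, the local martingale $M$ is bounded below by the integrable variable $-|\xi_0|-\TV_{[0,1]}A$. So it is a supermartingale. By stationarity $\EE_\pi[M_1]=-\ell$, and thus $\ell\ge0$.

Suppose that $\ell=0$. Then $M$ is a martingale on $[0,1]$. Since
\[
|S_t|\le|M_t|+2|\xi_0|+\TV_{[0,1]}A+\TV_{[0,1]}U,
\]
the local martingale $S$ is of class (D) on $[0,1]$, so it is a martingale too. From $Z=S+\phi'*S$ we deduce
\[
\EE_{t_0}[Z_t]=\sum_{i\le H_{t_0}}b_i\,\phi(t-T_i),\qquad t_0\le t\le2t_0 .
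\]
Choose $R$ with $\pi(\|\eta\|_\infty\le R)>0$. The event $G_n\cap\{\|\eta_0\|_\infty\le R\}$ has positive probability for every $n$. On this event, \eqref{eq:Gn}, Jensen's inequality, \eqref{eq:w} and \eqref{eq:local} give
\[
\frac{nb_0t_0}2\le\EE_{t_0}\int_{t_0}^{2t_0}Z_t\,dt\le\Big(\EE_{t_0}\int_{t_0}^{2t_0}(Z_t^+)^r\,dt\Big)^{1/r}\le Cn^{1/r},
\]
with $C$ independent of $n$. This is false for large $n$. Hence $\ell>0$.

\paragraph{Step 3: Physical time as a running minimum.}
By the ergodic theorem, $A_t/t\to\ell$ and $U_t/t\to-d$, $\PP_\pi$-almost surely. Also $\xi_n/n\to0$ almost surely along the integers, because $\xi_0$ is integrable. Since $M_t\ge-|\xi_0|-A_t$ for all $t$, and $M_n=-\ell n+o(n)$, we get
\begin{equation}\label{eq:min}
\frac1t\inf_{s\le t}M_s\to-\ell\quad\text{almost surely},\qquad\frac{S_t}t\to d\quad\text{in probability}.
\end{equation}

Now fix $\eta\in\Xcal$. Since $\bP_\eta\ll\bP_\pi$, the second limit also holds under $\PP_\eta$. By Fubini's theorem, the first limit holds under $\PP_{\eta^*}$ for some $\eta^*\in\Xcal$. Define the following functionals of the marked point process:
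\[
\varsigma_i=\sgn\big(\eta^*(T_i)+Z_{T_i-}\big),\qquad W_n=\sum_{i\le n}\varsigma_ib_i .
\]
Since $\bP_\eta\ll\bP_{\eta^*}$, we have $t^{-1}\min_{n\le H_t}W_n\to-\ell$, $\PP_\eta$-almost surely. Let $n(y)=\min\{n:W_n\le-y\}$. For $0<\eps<t$, it follows that almost surely, for all large $T$,
\begin{equation}\label{eq:sandwich}
n\big(\ell(t-\eps)T\big)\le H_{tT}\le n\big(\ell(t+\eps)T\big).
\end{equation}

\paragraph{Step 4: Passage to the limit.}
We work under $\PP_\eta$. Put $\zeta_i=g(X_i)-c_gb_i-m_{g,1}E_i$. The sign $\varsigma_i$ is a function of $E_i$ and $(E_j,X_j)_{j<i}$. So the pairs $(\varsigma_ib_i,\zeta_i)$ are martingale differences for the filtration of $(E_i,X_i)$. By the choice of $c_g$, their conditional covariance matrix is constant and equal to $\mathrm{diag}(m_{b,2},s_g^2)$. Their norms are i.i.d.\ and square integrable, which gives the Lindeberg condition. The martingale functional central limit theorem \cite[Theorem 7.1.4]{EK} yields
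\[
\frac1T\Big(W_{\lfloor T^2v\rfloor},\ \sum_{i\le T^2v}\zeta_i\Big)_{v\ge0}\ \Longrightarrow\ \big(\sqrt{m_{b,2}}\,B_v,\ s_gB'_v\big)_{v\ge0}.
\]
The first passage time at a fixed level is an almost surely continuous functional of the Brownian path, and $\tau$ has no fixed discontinuity. Letting $\eps\to0$ in \eqref{eq:sandwich}, we see that $H_{tT}/T^2$ converges to $\tau_{\upsilon t}$, jointly for finitely many $t$ and jointly with the two walks. Finally,
\begin{equation}\label{eq:F}
F_t=\sum_{i\le H_t}\zeta_i+c_gS_t-m_{g,1}\big(\Lambda_t-\Lambda_{T_{H_t}}\big),\qquad0\le\Lambda_t-\Lambda_{T_{H_t}}\le E_{H_t+1}.
\end{equation}
Almost surely $\max_{i\le n}E_i=O(\log n)$, so the last term is negligible. The continuity of $B'$ and \eqref{eq:min} give \eqref{eq:cauchy}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:other}]
(a) Choose $q>\limsup h(x)/x^2$ such that $k:=q\,m_{b,2}\|\phi\|_{L^2}^2<1$. Since $\eta$ is bounded, $\lambda_t\le C+qZ_{t-}^2$. Let $f_n(t)=\EE_\eta[\lambda_t\1_{\{t\le T_n\}}]$. The marks are centered, so
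\[
f_n\le C+q\,m_{b,2}\,\phi^2*f_n .
\]
Since $\int f_n\le n$, the function $f_n$ is bounded, and therefore $f_n\le C/(1-k)$. Thus $\sup_t\EE_\eta[\lambda_t]<\infty$. Markov's inequality gives \eqref{eq:T}, and Proposition \ref{prop:stable} applies.

As $\pi$ is a weak limit of time-averaged laws, $\sigma^2<\infty$. By the ergodic theorem, $\Lambda_t/t\to\sigma^2$, and hence $H_t/t\to\sigma^2$, $\PP_\pi$-almost surely. The last limit holds under $\PP_\eta$ by absolute continuity. The variables $g(X_i)-m_{g,1}E_i$ are i.i.d.\ and centered, with variance $m_{g,2}$. We conclude by \eqref{eq:F}, Donsker's theorem and a random change of time.

(b) This follows from Lemma \ref{lem:linear}, Proposition \ref{prop:stable} and the proof of Theorem \ref{thm:cauchy}.

(c) The plane of curves $v\mapsto(z-2(z+2y)v)e^{-v}$, $(y,z)\in\RR^2$, contains $\phi$ and is invariant under translations. Since $\eta(t+\cdot)\to0$ in $\Xcal$, every invariant law is carried by this plane. On it, the coordinates $(y_t,z_t)$ of $\eta_t$ form a Markov process with generator
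\begin{equation}\label{eq:gen}
\Lcal f=(y+z)\,\partial_yf-(3z+4y)\,\partial_zf+\frac{\nu+qz^2}2\big(f(y,z+1)+f(y,z-1)-2f(y,z)\big).
\end{equation}
Let $n=|y|+|z|$, and let $f$ and $n_0$ be given by Lemma \ref{lem:quadratic}. Away from the origin, the flow crosses the axes transversally, and $f$ is absolutely continuous along it. On $\{n>n_0\}$ the jumps of $f$ are $O(1/n)$ and occur at rate $O(n^2)$. Hence $\Lcal e^{-\beta f}\le(-\beta/4+C\beta^2)e^{-\beta f}\le0$ there, for small $\beta>0$.

Since $f-\log n$ is bounded, there is $n_1>n_0$ such that the process started in $\{n\ge n_1\}$ never enters $\{n\le n_0\}$, with probability at least $1/2$. From $\{n\le n_0\}$, it reaches $\{n\ge n_1\}$ within unit time with a probability bounded below, by a quick run of positive jumps. So, from any starting point, it almost surely ends up staying in $\{n>n_0\}$.

In that region the martingale part of $f(y_t,z_t)$ has a bracket growing at most linearly, so it is $o(t)$. Therefore $\liminf t^{-1}\log n_t\ge1/4$. This excludes an invariant law, and \eqref{eq:basic} and \eqref{eq:lil} give the growth of $H$.
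\end{proof}

\section{Technical Lemmata}\label{sec:lemmata}

\subsection{Results on the kernel}

\begin{lemma}\label{lem:kernel}
There is a locally finite signed measure $\kappa$ on $\RR_+$ with $\kappa*\phi=-\phi'$ almost everywhere. Consequently $u=-\kappa*Z$ almost everywhere. Moreover:
\begin{enumerate}
\item[(a)] If $\beta\ge0$ and $\hat\phi$ has no zero in $\{\re z\ge\beta\}$, then $\int e^{-\beta t}|\kappa|(dt)<\infty$.
\item[(b)] If $\hat\phi$ has no zero on $\{\re z=0\}$, it has finitely many zeros $z_j$ in $\{\re z>0\}$, and $\kappa=\kappa_0+\sum_jP_j(t)\,dt$. Here $\kappa_0$ is a finite measure and $P_j(t)=p_j(t)e^{z_jt}$, with $p_j$ a polynomial.
\item[(c)] If $\phi$ is positive and log-convex, then $\kappa=k_0\delta_0-k$, where $k$ is a non-negative measure of total mass less than $k_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi=\phi+\phi'\in L^1$, so that $1+\hat\psi(z)=(1+z)\hat\phi(z)$. Let $R$ be the resolvent of $\psi$, defined by $R+\psi*R=\psi$. We use two classical facts \cite[Chapters 2 and 7]{GLS}.
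\begin{itemize}
\item If $1+\hat\psi$ has no zero in $\{\re z\ge\beta\}$, then $e^{-\beta t}R(t)$ is integrable (the Paley--Wiener theorem).
\item If $1+\hat\psi$ has no zero on $\{\re z=0\}$, then $R$ is the sum of an integrable function and of finitely many terms $p(t)e^{z_jt}$, where $p$ is a polynomial and $z_j$ is a zero in $\{\re z>0\}$.
\end{itemize}
Let $m$ be the sum of $\phi'(t)dt$ and of the distributional derivative of $\phi'\1_{\RR_+}$. This is a finite measure with Laplace transform $(1+z)\widehat{\phi'}(z)$. Put $\kappa=-m*(\delta_0-R)$. Then $\hat\kappa=-\widehat{\phi'}/\hat\phi$ for large $\re z$, which gives $\kappa*\phi=-\phi'$. Statement (a) follows from the first fact.

For (b), let $\re z_j>0$. The convolution of $m$ with $p(t)e^{z_jt}\1_{\RR_+}$ equals
\[
\int_{\RR_+}p(t-s)e^{z_j(t-s)}m(ds)-\int_{(t,\infty)}p(t-s)e^{z_j(t-s)}m(ds).
\]
The first term has the form $P_j(t)$, and the second is integrable on $\RR_+$.

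For (c), note that $\phi$ is the survival function of a law with decreasing failure rate. By a theorem of Brown \cite{Brown}, the renewal function of such a law is concave. So its renewal density $\varrho$ is non-increasing, from $k_0=-\phi'(0+)$ to $1/\int\phi>0$. Since $\hat\varrho=-\widehat{\phi'}/(z\hat\phi)$, the measure $\kappa$ is the distributional derivative of $\varrho\1_{\RR_+}$.
\end{proof}

\subsection{Results on the non linear marked Hawkes process}

\begin{lemma}\label{lem:lyap}
For every $\eta\in\Xcal$ the process does not explode. For $\beta\ge0$, $s\ge0$ and every stopping time $\tau\ge s$,
\begin{equation}\label{eq:lyap}
\EE_s\Big[e^{-\beta\tau}|Z_\tau|\1_{\{\tau<\infty\}}+c\int_s^\tau e^{-\beta v}w(Z_v)\,dv\Big]\le2e^{-\beta s}|Z_s|+\EE_s\int_s^\tau e^{-\beta v}\big(C+2|u_v|\big)\,dv .
\end{equation}
Moreover, for $0\le s\le t$,
\begin{equation}\label{eq:local}
\EE_s\int_s^t\big(|Z_v|+|u_v|+w(Z_v)\big)\,dv\le C_t\,(1+Z_s^*).
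\end{equation}
The constants do not depend on $\beta$, $s$ or $\tau$, and they depend on $\eta$ only through an upper bound on $\|\eta\|_\infty$.
\end{lemma}

\begin{proof}
For $\eps\in(0,1]$ let
\[
V(x)=|x|+\eps\big((1+|x|)^\alpha-1\big),\qquad\Delta(x)=\int\big(V(x+b)-V(x)\big)\,d\vartheta .
\]
Then $|x|\le V(x)\le2|x|$, the function $V$ is $(1+\eps)$-Lipschitz, and $\Delta$ is bounded. We set $V'(0)=0$.

Since $b$ is centered, we may subtract $V'(x)b$ from the integrand of $\Delta(x)$. For $|x|\ge1$, the result is at most $-c\,b^2|x|^{\alpha-2}$ on $\{|b|\le|x|/2\}$, by Taylor's formula. Elsewhere it is at most $4|b|$, which contributes $o(|x|^{-1-\delta})$. As $\alpha-2\ge-1-\delta$, we get $\Delta(x)\le-c(1+|x|)^{\alpha-2}$ for large $|x|$.

Since $\log h$ is Lipschitz, $c\le\lambda_t/h(Z_{t-})\le C$. Hence $\lambda_t\Delta(Z_{t-})\le C-c\,w(Z_{t-})$. Between two points, $V(Z_t)$ is absolutely continuous with derivative $V'(Z_t)u_t$. It follows that
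\begin{equation}\label{eq:super}
e^{-\beta t}V(Z_t)+\int_0^te^{-\beta v}\big(c\,w(Z_v)-C-V'(Z_v)u_v\big)\,dv,
\end{equation}
stopped at $T_n$, is a supermartingale. Integrability holds because $|Z|+|u|\le C\sum_{i\le n}|b_i|$ up to $T_n$, and $\EE[\Lambda_{T_n}]=n$. Taking $\eps=1$, we get \eqref{eq:lyap} for the process stopped at $T_n$ and for bounded $\tau$.

By Lemma \ref{lem:kernel}, $\int_0^t|u|\le|\kappa|([0,t])\int_0^t|Z|$. Gronwall's lemma then bounds $\EE|Z_{t\wedge T_n}|$ and $\EE\int_0^{t\wedge T_n}|u|$ by $C_t$, uniformly in $n$. Stopping when $|Z|$ exceeds $x$, and using \eqref{eq:basic}, we get $\PP(S^*_{t\wedge T_n}>x)\le C_t/x$ for all $n$. The random walk $b_1+\dots+b_n$ is almost surely unbounded. Hence $\lim T_n\ge t$ almost surely, for every $t$.

Fatou's lemma and monotone convergence now give \eqref{eq:lyap} in general. The same Gronwall argument, applied conditionally on $\Fcal_s$, gives \eqref{eq:local}.
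\end{proof}

\begin{lemma}\label{lem:linear}
Suppose either that $h$ is superquadratic and $\hat\phi$ has no zero in $\{\re z\ge0\}$, or that $\phi$ is positive and log-convex. Then for every $\eta\in\Xcal$ there is $C$ such that
\begin{equation}\label{eq:linear}
\EE_\eta\int_0^t\big(|Z_v|+|u_v|+w(Z_v)\big)\,dv\le Ct,\qquad t\ge0,
\end{equation}
and
\begin{equation}\label{eq:T}
\frac1T\int_0^T\PP_\eta\big(\osc_{[t-s,t]}S>x\big)\,dt\le\frac{Cs}x,\qquad s\ge1,\ T>0,\ x>0 .
\end{equation}
\end{lemma}

\begin{proof}
In both cases $\kappa$ is finite, so $\int_0^t|u|\le C\int_0^t|Z|$. By \eqref{eq:super} and \eqref{eq:local},
\[
c\,\EE\int_0^tw(Z_v)\,dv\le Ct+\EE\int_0^tV'(Z_v)u_v\,dv<\infty .
\]
In the first case, \eqref{eq:w} allows us to absorb the last term in the left-hand side. In the second case, Lemma \ref{lem:kernel}(c) gives
\[
V'(Z)\,u\le-k_0|Z|+(1+\eps)\,k*|Z| .
\]
For small $\eps$, the last term is then at most $-c\,\EE\int_0^t|Z|$. This proves \eqref{eq:linear}.

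Apply \eqref{eq:lyap} with $\beta=0$ from time $(t-s)^+$, stopping at time $t$ or when $|Z|$ exceeds $x$. We get
\[
x\,\PP\Big(\sup_{[t-s,t]}|Z|>x\Big)\le2\,\EE|Z_{t-s}|+Cs+2\,\EE\int_{t-s}^t|u_v|\,dv .
\]
Also $\osc_{[t-s,t]}S\le2\sup_{[t-s,t]}|Z|+\int_{t-s}^t|u|$. Integrating over $t$ and using \eqref{eq:linear}, we obtain \eqref{eq:T}.
\end{proof}

The next proposition turns \eqref{eq:T} into stability. Its uniqueness argument rests on absolute continuity, in the spirit of the Kabanov--Liptser--Shiryaev criterion \cite[Chapter IV]{JS} and of the work of Johansson and \"Oberg \cite{JO} on chains with infinite memory.

\begin{proposition}\label{prop:stable}
Suppose that for every $\eta\in\Xcal$ there is $C$ such that \eqref{eq:T} holds. Then the process is stable. The stationary version $\pi$ is ergodic, and it is a weak limit point of the laws $\pi_T=T^{-1}\int_0^T\PP_0(\eta_t\in\cdot)\,dt$ as $T\to\infty$. The laws $\bP_\pi$ and $\bP_\eta$, $\eta\in\Xcal$, are all equivalent.
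\end{proposition}

\begin{proof}
Fix $\eps>0$ such that $a+1+\eps<\gamma$ and $2+3\eps<2a$.

\paragraph{Step 1: The Feller property.}
Let $\eta^n\to\eta$ in $\Xcal$, and build all the processes from the same $N$. Let $\bar\lambda$ be the supremum on $[0,t]$ of the intensity started from $\eta$. Finitely many atoms of $N$ up to time $t$ have $\theta\le2\bar\lambda$. Almost surely, none of them lies on the graph of the predictable process $\lambda$. By induction over these atoms, for large $n$ the processes started from $\eta^n$ and from $\eta$ have the same marked points on $[0,t]$. Hence $\eta_t^n\to\eta_t$ almost surely.

\paragraph{Step 2: Existence.}
Under $\PP_0$,
\[
\eta_t(v)=-\int_0^\infty\phi'(v+y)\,(S_t-S_{t-y})\,dy .
\]
Consider the curves $-\int_0^\infty\phi'(\cdot+y)D(y)dy$ with $|D(y)|\le R(1+y)^{1+\eps}$. They are bounded by $CR(1+v)^{1+\eps-\gamma}$, and they are equicontinuous by dominated convergence. So their closure $K_R$ in $\Xcal$ is compact. If $\eta_t\notin K_R$, then $\osc_{[t-2^j,t]}S>R\,2^{(j-1)(1+\eps)}$ for some $j\ge0$. By \eqref{eq:T},
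\[
\pi_T(K_R^c)\le\frac CR\sum_{j\ge0}2^{-j\eps}.
\]
Thus $(\pi_T)$ is tight. By the Krylov--Bogolyubov theorem, its limit points are invariant.

\paragraph{Step 3: Equivalence of the laws.}
Taking $s=T=2t$ in \eqref{eq:T} gives $\PP_\eta(S_t^*>x)\le Ct/x$ for $t\ge1$. By the Borel--Cantelli lemma and \eqref{eq:lil}, $H_t=O(t^{2+3\eps})$ almost surely. Since $\Lambda_t\le\sum_{i\le H_t+1}E_i$, the same bound holds for $\Lambda_t$.

Let $\lambda$ and $\lambda'$ be the intensities associated with $\eta$ and $\eta'$, seen as functionals of the same marked point process. Then $D_t=\log(\lambda_t/\lambda'_t)$ satisfies $|D_t|\le C(1+t)^{-a}$. So $\int_0^\infty D_t^2\lambda_t\,dt<\infty$, $\bP_\eta$-almost surely. The two laws are equivalent on $[0,t]$, with log-likelihood ratio
\[
\int_0^tD_s\,(dH_s-\lambda_s\,ds)+\int_0^t\big(D_s-1+e^{-D_s}\big)\lambda_s\,ds .
\]
Under $\bP_\eta$, the first term is a local martingale with finite total bracket. The second is at most $C\int D^2\lambda$ and is non-decreasing. So the ratio has a finite limit $\bP_\eta$-almost surely, which means that $\bP_\eta\ll\bP_{\eta'}$. By symmetry, all the $\bP_\eta$ and all their mixtures are equivalent.

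\paragraph{Step 4: Uniqueness and convergence.}
Let $\pi$ be any invariant law, and let $Y_\eta=d\bP_\eta/d\bP_\pi>0$, in a jointly measurable version. Let $\mathcal G_t$ be the $\sigma$-field of the marked points after time $t$. Take $\Gamma\in\bigcap_t\mathcal G_t$ with $\bP_\pi(\Gamma)=k>0$.

For each integer $t$, the event $\Gamma$ is the shift by $t$ of an event $\Gamma_t$ with $\bP_\pi(\Gamma_t)=k$. By the Markov property, $\PP_\pi(\Gamma|\Fcal_t)=\bP_{\eta_t}(\Gamma_t)$. This is at least $yk/2$ whenever $\eta_t$ belongs to
\[
\Xcal_y=\{\eta:\ \bP_\pi(Y_\eta<y)\le k/2\},\qquad y>0 .
\]
Now $\PP_\pi(\Gamma|\Fcal_t)\to\1_\Gamma$, and $\eta_t$ has law $\pi$. Hence $k\ge\pi(\Xcal_y)$. Letting $y\to0$ gives $k=1$. So the tail $\sigma$-field is trivial under $\bP_\pi$.

The total variation distance in Definition \ref{def:stable} is at most $\EE_\pi|\EE_\pi[Y_\eta|\mathcal G_t]-1|$. It tends to $0$ by reverse martingale convergence. In particular, $\bP_\pi$ does not depend on the choice of $\pi$.

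Finally, $\eta_0(t+\cdot)\to0$ in $\Xcal$. So $\pi$ is the limit of the laws of $\sum_{i\le H_t}b_i\phi(t+\cdot-T_i)$ under $\bP_\pi$. Hence $\pi$ is unique, and therefore ergodic.
\end{proof}

\subsection{A Lyapunov function for the quadratic example}

\begin{lemma}\label{lem:quadratic}
Let $\Lcal$ be given by \eqref{eq:gen}, and let $n=|y|+|z|$. If $q$ is large enough, there is a continuous function $f$ on $\RR^2\setminus\{0\}$, smooth off the axes, such that $f-\log n$ is bounded. Moreover, off the axes, $|\partial_zf|\le C/n$, and $\Lcal f\ge1/4$ when $n$ exceeds some $n_0$.
\end{lemma}

\begin{proof}
Let $\chi(s)=\sqrt s/(1+s)$. Since $3s^2\le3s^3+\frac34s$ and $1+s^3\ge\frac14(1+s)^3$ for $s>0$,
\begin{equation}\label{eq:chi}
-\chi'(s)-\frac12\chi''(s)=\frac{4s^3-3s^2+2s+1}{8s^{3/2}(1+s)^3}\ge\frac1{32\,s^{3/2}} .
\end{equation}
Put $\eps=1/q$, $K=1000$ and $A=e^{K\chi(\eps)}$. We take $q$ so large that $A\le3/2$. For $x\ge0$ define
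\[
G_+(x)=\log(1+Ax),\qquad G_-(x)=\log(1+x)-K\chi(x+\eps)+K\chi(\eps).
\]
Off the axes, set
\[
f(y,z)=\log|y|+G_\pm(x),\qquad x=\frac{|z|}{q|y|},\qquad\pm=\sgn(yz).
\]
This function extends continuously, by $\log|y|$ on $\{z=0\}$ and by $\log(A|z|/q)$ on $\{y=0\}$. The difference $f-\log n$ is bounded.

For fixed $q$ and $k=1,2,3$, we have $|G_\pm^{(k)}(x)|\le C(1+x)^{-k}$, and so $|\partial_z^kf|\le Cn^{-k}$. Let $\Lcal_\infty$ be obtained from $\Lcal$ by replacing the jump term with $\frac q2z^2\partial_z^2f$. Then $\Lcal f-\Lcal_\infty f=O(1/n)$ as $n\to\infty$. This follows from Taylor's formula when $|z|>1$, and from the bounds on $\partial_zf$ and $\partial_z^2f$ when $|z|\le1$. It is therefore enough to show that $\Lcal_\infty f\ge1/2$.

A direct computation gives
\[
\Lcal_\infty f=1-4(x\pm\eps)\,G_\pm'(x)+q\,D_\pm(x),\qquad D_\pm(x)=\pm x\big(1-xG_\pm'(x)\big)+\frac{x^2}2G_\pm''(x).
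\]
We have $4(x+\eps)|G_\pm'(x)|\le C_1\min(\sqrt{x+\eps},1)$, with $C_1$ independent of $q$. Next,
\[
D_+(x)=\frac x{1+Ax}\Big(1-\frac A2\cdot\frac{Ax}{1+Ax}\Big)\ge\frac{\min(x,1)}{10},
\]
and \eqref{eq:chi} gives
\[
D_-(x)\ge-\frac32\min(x,1)+\frac K{32}\,\frac{x^2}{(x+\eps)^{3/2}} .
\]
If $x\ge\eps/4$, then $x+\eps\le5x$, so the last term is at least $\frac52\sqrt x$, and $D_-(x)\ge\min(x,1)$. If $x\le\eps/4$, then $qD_-(x)\ge-3/8$.

Choose $x_0\in(0,1)$ with $C_1\sqrt{2x_0}\le1/8$, and take $q\ge1/x_0$. For $x\le x_0$ we get $\Lcal_\infty f\ge1-\frac18-\frac38=\frac12$. For $x\ge x_0$ we get $\Lcal_\infty f\ge1-C_1+qx_0/10$, which is at least $1/2$ for large $q$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{ACW} L. Arnold, H. Crauel and V. Wihstutz, Stabilization of linear systems by noise, \emph{SIAM J. Control Optim.} 21 (1983), 451--461.

\bibitem{Asym} \emph{Asymmetric Zumbach feedback in quadratic Hawkes processes: stationarity and crash barriers}, preprint, arXiv:2612.49985.

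\bibitem{ABB} C. Aubrun, M. Benzaquen and J.-P. Bouchaud, On Hawkes processes with infinite mean intensity, \emph{Phys. Rev. E} 105 (2022); arXiv:2112.14161.

\bibitem{BDHM} E. Bacry, S. Delattre, M. Hoffmann and J.-F. Muzy, Some limit theorems for Hawkes processes and application to financial statistics, \emph{Stochastic Process. Appl.} 123 (2013), 2475--2499.

\bibitem{BK} B. Baeumer and C. Kresin, Undecidability of stationarity for signed ReLU Hawkes processes, arXiv:2612.04766.

\bibitem{BJKN} T. R. Bielecki, J. Jakubowski, M. Kirchner and M. Niew\k{e}g{\l}owski, Loglinear Hawkes processes: existence, nonexplosion, stability and moment bounds, arXiv:2507.11265.

\bibitem{BDB} P. Blanc, J. Donier and J.-P. Bouchaud, Quadratic Hawkes processes for financial prices, \emph{Quant. Finance} 17 (2017), 171--188.

\bibitem{BM} P. Br\'emaud and L. Massouli\'e, Stability of nonlinear Hawkes processes, \emph{Ann. Probab.} 24 (1996), 1563--1588.

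\bibitem{Brown} M. Brown, Bounds, inequalities, and monotonicity properties for some specialized renewal processes, \emph{Ann. Probab.} 8 (1980), 227--240.

\bibitem{CCC} P. Cattiaux, L. Colombani and M. Costa, Limit theorems for Hawkes processes including inhibition, \emph{Stochastic Process. Appl.} 149 (2022), 404--426.

\bibitem{CW} Z. Cheng and H. Wang, Functional central limit theorems for multivariate nonlinear Hawkes processes, arXiv:2612.27784.

\bibitem{DS} F. Delbaen and H. Shirakawa, No arbitrage condition for positive diffusion price processes, \emph{Asia-Pacific Financial Markets} 9 (2002), 159--168.

\bibitem{EK} S. N. Ethier and T. G. Kurtz, \emph{Markov Processes: Characterization and Convergence}, Wiley, 1986.

\bibitem{GLS} G. Gripenberg, S.-O. Londen and O. Staffans, \emph{Volterra Integral and Functional Equations}, Cambridge University Press, 1990.

\bibitem{Hawkes} A. G. Hawkes, Spectra of some self-exciting and mutually exciting point processes, \emph{Biometrika} 58 (1971), 83--90.

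\bibitem{HX} U. Horst and W. Xu, Functional limit theorems for Hawkes processes, arXiv:2401.11495.

\bibitem{Ilchmann} A. Ilchmann, \emph{Non-Identifier-Based High-Gain Adaptive Control}, Springer, 1993.

\bibitem{JS} J. Jacod and A. N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.

\bibitem{JP} N. C. Jain and W. E. Pruitt, The other law of the iterated logarithm, \emph{Ann. Probab.} 3 (1975), 1046--1049.

\bibitem{JR} T. Jaisson and M. Rosenbaum, Limit theorems for nearly unstable Hawkes processes, \emph{Ann. Appl. Probab.} 25 (2015), 600--631.

\bibitem{JO} A. Johansson and A. \"Oberg, Square summability of variations of $g$-functions and uniqueness of $g$-measures, \emph{Math. Res. Lett.} 10 (2003), 587--601.

\bibitem{KS1} K. Kanazawa and D. Sornette, Ubiquitous power law scaling in nonlinear self-excited Hawkes processes, \emph{Phys. Rev. Lett.} 127 (2021), 188301.

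\bibitem{KS2} K. Kanazawa and D. Sornette, Exact asymptotic solutions to nonlinear Hawkes processes: a systematic classification of the steady-state solutions, arXiv:2110.01523.

\bibitem{Kotani} S. Kotani, On a condition that one-dimensional diffusion processes are martingales, \emph{S\'eminaire de Probabilit\'es XXXIX}, Springer, 2006, 149--156.

\bibitem{Massat} B. Massat, Limit theorems for non linear (compound marked) Hawkes processes, arXiv:2601.18236.

\bibitem{RL} M. B. Raad and E. L\"ocherbach, Stability for Hawkes processes with inhibition, \emph{Electron. Commun. Probab.} 25 (2020); arXiv:2004.01887.

\bibitem{Spitzer} F. Spitzer, Some theorems concerning 2-dimensional Brownian motion, \emph{Trans. Amer. Math. Soc.} 87 (1958), 187--197.

\bibitem{Tal} A. Talarczyk, Large time behavior of critical marked Hawkes processes with heavy tailed marks and related branching particle systems, arXiv:2605.02420.

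\bibitem{Zhu} L. Zhu, Central limit theorem for nonlinear Hawkes processes, \emph{J. Appl. Probab.} 50 (2013), 760--771.

\end{thebibliography}

\end{document}
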